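# Below √T Violation without Slater's Condition: Self-Balancing Learning for Contextual Bandits with Share Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether $\tilde O(\sqrt T)$ is the right violation for the group-fairness constraint of Guo, Zu and Liu (2025), which can never satisfy Slater's condition. For arbitrary costs, violation $o(\sqrt T)$ forces linear regret. A fairness cost, however, is an unknown nonnegative amount times a known vector, and the learner can usually decline to spend. For every constraint system of this form and every $D$, we keep the realized violation at most $D$ in every round, with probability one, at regret
$$\tilde O\big(\sqrt{KT\log N}+KT\log N/D\big).$$
Here $K$ is the number of actions and $N$ is the size of the model class. The bound involves no Slater constant, Lagrange multiplier or condition number, and it is logarithmic in the number of groups. A lower bound with two groups matches it up to logarithmic factors. For disjoint groups we also give an oracle-efficient algorithm that does not know the context distribution.

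## 1. Introduction

We consider a learner that assigns costly interventions to arriving individuals and must give each group a prescribed share of its total spending. One example is transport assistance for court appearances (Chohlas-Wood et al., 2024; Chzhen et al., 2023). Both the benefit of an intervention and its expense have to be learned from bandit feedback.

The closest work is Guo et al. (2025). They write exact spending parity as a pair of opposite inequalities, so no policy is strictly feasible. Their Optimistic³ algorithm needs no strict feasibility and has $\tilde O(\sqrt T)$ regret and violation. For general costs this violation cannot be reduced even at the price of a large sublinear regret (Theorem 7.1(c)).

The hard instance, however, has an action whose cost has an unpredictable sign. A fairness constraint is different. The learner may not know how much it is about to spend, but it knows who will receive it. This suggests the following question:

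*Without Slater's condition, can such constraints be enforced far below the $\sqrt T$ scale, and how much reward does that cost?*

We answer both parts. First, we give an algorithm that enforces any prescribed cap $D$ on the realized violation at all times. Its regret is inversely proportional to $D$ until it reaches the unconstrained rate. Giving up $\epsilon$ reward per round thus buys a disparity of $\tilde O(K\log N/\epsilon)$, which is polylogarithmic in $T$. Second, for disjoint groups we obtain the same trade-off, up to a factor equal to the number of groups, from a regression oracle and with an unknown context distribution. Third, we prove that the trade-off is optimal in $T$, $D$, $K$ and $\log N$, up to logarithmic factors. Table 1 gives a comparison.

## 2. Related Works

For general constraints, Slivkins et al. (2023) obtain square-root bounds under Slater's condition. Guo & Liu (2024) remove the condition at rate $T^{3/4}$, and Guo et al. (2025) restore the square-root rate. Later work gives logarithmic regret on non-degenerate instances (Ben Yahmed, 2026), cancellation-free bounds (Pandit et al., 2026), and guarantees for adversarial contexts (Sarkar & Sinha, 2026). Chzhen et al. (2023) treat spending parity with a tolerance, which must be of order at least $\sqrt T$.

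| Reference | Regret | Violation | Slater-free |
|---|---|---|---|
| Slivkins et al. (2023) | $\sqrt T/\delta$ | $\sqrt T/\delta$ | no |
| Pandit et al. (2026) | $\sqrt T/\delta$ | $\sqrt T$ | no |
| Guo et al. (2025); Ben Yahmed (2026) | $\sqrt T$ | $\sqrt T$ | yes |
| This paper | $\sqrt T+T/D$ | any $D$, surely, at all times | yes |

*Table 1.* Worst-case dependence on $T$, without logarithms; $\delta$ is the Slater constant. The earlier rows allow arbitrary costs. The last row requires known cost directions and a null action, and neither requirement can simply be dropped (Section 7).

Smaller violation is known when a strictly feasible policy exists (Liu et al., 2021). Drift-plus-penalty control also trades a per-round loss $O(1/V)$ against a backlog $O(V)$ (Neely, 2010). The constants in these results depend on a margin or a multiplier, whereas ours are uniform over instances.

Our balancing step comes from online discrepancy. The linear feedback and its sub-Gaussian analysis adapt the self-balancing walk of Alweiss et al. (2021). Balancing by discarding samples is the online thinning of Dwivedi et al. (2019); Smirnov and Vershynin have also used discarding to confine symmetric random walks. These methods see each vector before deciding. Here its length is seen only afterwards, and its mean is misestimated.

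Three other ingredients have known origins. The exploration rule is a signed variant of the reweighted inverse-gap rule of Foster & Krishnamurthy (2021). The error bound for tempered posteriors follows Zhang (2006). Doubling a dual parameter after excessive cost appears in Chzhen et al. (2023).

## 3. Contextual Bandits with Share Constraints

**Model:** There are $K\ge2$ actions and $T\ge2$ rounds. In round $t$, the learner sees an i.i.d. context $x_t\sim\mathbb P$ and plays $a_t$. It observes a reward $r_t\in[0,1]$ and an amount $w_t\in[0,1]$. Their joint law depends only on $(x_t,a_t)$, and their means are $f(x_t,a_t)$ and $h(x_t,a_t)$. As in Guo et al. (2025), $\mathbb P$ is known, except in Section 6.

**Assumption 3.1.** The pair $(f,h)$ belongs to a known class $\mathcal M$ of $N$ pairs of $[0,1]$-valued functions.

**Assumption 3.2** (Share constraints). The cost is $c_t=w_t\,v(x_t,a_t)\in\mathbb R^m$, where $v$ is known and $\|v\|_2\le1$. There is a null action $\varnothing$ with $v(\cdot,\varnothing)=0$.

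A bound $\|v\|_2\le s$ is handled by rescaling, which replaces $D$ by $D/s$ in our regret bound. In the following examples, $v$ is given for non-null actions.

- **Group fairness.** For shares $\gamma_i\ge0$ summing to one, set $v=(u,-u)$ with $u_i=\mathbb I\{\mathrm{gr}(x)=i\}-\gamma_i$. Then $s=2$ for any number of groups.
- **Overlapping groups.** If each context lies in at most $k$ groups and the shares $\gamma_i\in[0,1]$ sum to at most $k$, the same construction has $s=2\sqrt k$.
- **Minimum shares for arms.** Set $v_i=\lambda_i-\mathbb I\{a=i\}$, so that arm $i$ must receive a fraction $\lambda_i$ of the spending.

**Regret:** Write $\mathbb E_\pi$ for expectation over $x\sim\mathbb P$ and $a\sim\pi(x)$. Define
$$\nu^*=\sup\{\mathbb E_\pi f:\ \mathbb E_\pi[hv]\le0\},\qquad \mathcal R(T)=T\nu^*-\mathbb E\sum_{t=1}^T r_t .$$

**Constraint Violation:** An algorithm *respects the cap $D$* if, with probability one,
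$$\sum_{s\le t}c_{s,i}\le D\qquad\text{for all }t\le T\text{ and }i\le m .$$
This implies $\mathcal V(T):=\max_i\mathbb E\sum_{t\le T}c_{t,i}\le D$, the criterion of Guo et al. (2025).

**Estimation Error:** For estimates $(\hat f,\hat h)$, put
$$e(x,a)=(\hat f-f)^2+\big(\sqrt{\hat h}-\sqrt h\big)^2 .$$
We write $e_t=\mathbb E_{\pi_t}e$ for the estimates and the policy in use in round $t$.

## 4. Self-balancing framework for share constraints

Fix $\epsilon\in(0,1/4]$. We first define the exploration rule at a single context. Given prices $\beta_a\in\mathbb R$ with $\beta_\varnothing=0$, let
$$\hat L(a)=\hat f(a)-\beta_a\hat h(a),\qquad B=1+\max\hat L,\qquad \Gamma_a=\max \hat L-\hat L(a).$$
The null action ensures $B\ge1$. Choose a maximizer $\hat a$ of $\hat L$, set
$$p(a)=\frac1{K\,(1+\Gamma_a/(\epsilon B))}\quad\text{for }a\ne\hat a, \tag{1}$$
and give the remaining mass to $\hat a$. For $Q\in\mathbb R^m$, let $\pi_Q$ be the policy that applies (1) with $\beta_a=\langle Q,v(x,a)\rangle$.

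---

**SelfBalance learning and decision framework**

**Initialization:** Set $\Lambda=128\log(NT)$, $G=13K\Lambda/\epsilon$ and $b=56\log(2mT)/\epsilon$. Start with the uniform distribution $\mu$ on $\mathcal M$, dual radius $\rho=1$, and counter $A=0$.

At the start of each block:

- **Lazy Learning:** Store $\bar\mu=\mu$. Let $\hat f$ and $\hat h$ be pointwise medians of the models under $\bar\mu$.
- **Planning:** Run Hedge on the $m+1$ vertices of $\{Q\ge0:\|Q\|_1\le\rho\}$ for $\lceil2\rho^2\log(m+1)/\epsilon^2\rceil$ simulated steps. When its mean play is $Q_j$, give it the gain $Q\mapsto\langle Q,\mathbb E_{\pi_{Q_j}}[\hat hv]\rangle$. Let $\pi$ be the average of the policies $\pi_{Q_j}$. Set
$$\hat g=\mathbb E_\pi[\hat hv],\qquad z=\max\{0,\hat g_1,\dots,\hat g_m\},\qquad Y=0 .$$

In each round of the block:

- **Balancing Decision:** Draw a proposal $a'_t\sim\pi(x_t)$ and a uniform $U_t\in[0,1]$. Play $a'_t$ if
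$$U_t\le 1-\epsilon-\epsilon\,\mathrm{clip}_{[-1,1]}\big(\langle Y,v(x_t,a'_t)\rangle/b\big), \tag{2}$$
and play $\varnothing$ otherwise.
- **Observe Feedback:** Set $o_t=1$ if $U_t\le r_t/4$, set $o_t=2$ if $1/4<U_t\le(1+w_t)/4$, and set $o_t=0$ otherwise. A model $M=(f',h')$ gives the outcomes $1,2,0$ the probabilities $\ell_M=f'/4,\ h'/4,\ 1-(f'+h')/4$, evaluated at $(x_t,a'_t)$.
- **Update:** Multiply $\mu(M)$ by $\sqrt{\ell_M(o_t)}$ and renormalize. Add $c_t-(1-\epsilon)\hat g$ to $Y$, and add $z$ to $A$.
- **End of Block:** End the block if $\mathrm{TV}(\mu,\bar\mu)\ge1/4$, if $\|Y\|_\infty>b$, or if $A\ge2G$. In the last case, also double $\rho$ and reset $A=0$.

**Guard:** Once some cumulative cost exceeds $D-1$, play $\varnothing$ forever.

---

**Planning:** As in Optimistic³, the dual variable responds to estimated costs averaged over contexts. This controls the planned cost, but leaves realized fluctuations of order $\sqrt T$.

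**Balancing Decision:** Rule (2) removes those fluctuations. The noise is governed by the matrix $\Sigma=\mathbb E_\pi[hvv^\top]$, and the rule creates a restoring drift proportional to $-\Sigma Y$. A direction that is hard to control therefore has correspondingly little noise. This is why no margin or condition number appears.

**Lazy Learning:** The balancing argument needs $\Sigma$ to stay fixed within a block. Freezing a posterior median keeps the total estimation error at $O(\log(NT))$ while causing only $O(\log(NT))$ restarts.

## 5. Theoretical Results

Let $H=K\log(NT)\log(2mT)$ and
$$\epsilon=\max\big\{C_0H/D,\ \sqrt{K\log(NT)/T}\big\},$$
where $C_0$ is a sufficiently large absolute constant. If $\epsilon>1/4$, the algorithm always plays $\varnothing$.

**Theorem 5.1.** *Under Assumptions 3.1 and 3.2, for every $D>0$, SelfBalance respects the cap $D$ and has*
$$\mathcal R(T)=O\Big(\sqrt{KT\log(NT)}+\frac{KT\log(NT)\log(2mT)}{D}\Big),$$
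*with an absolute implied constant.*

*Remark 5.2.* For fixed $K,N,m$, the choice $D=\log^3T$ already gives sublinear regret. The choice $D=T^\alpha$ with $\alpha\le1/2$ gives regret $\tilde O(T^{1-\alpha})$. The guarantee of Guo et al. (2025) corresponds to the endpoint $\alpha=1/2$.

### 5.1. Three key lemmas

We may assume $\epsilon\le1/4$, since otherwise $\mathcal R(T)\le T\le4\epsilon T$. We analyze the algorithm without the guard and restore it in Section 5.3. The lemmas are proved in Appendix A.

**Lemma 5.3** (Lazy learning). *With probability at least $1-2/T$, we have $\sum_te_t\le\Lambda$, and at most $9\log(NT)$ blocks end with $\mathrm{TV}(\mu,\bar\mu)\ge1/4$.*

**Lemma 5.4** (Exploration with signed prices). *Fix a context, and suppose $\rho\ge1$, $|\beta_a|\le\rho$ and $\beta_\varnothing=0$. Let $L=f-\beta h$ and $\bar e=\langle p,e\rangle$, with $p$ from (1). Then*
$$\min\{\langle p,f-\beta\hat h\rangle,\ \langle p,f-\beta h\rangle\}\ \ge\ (1-4\epsilon)\max L-5\epsilon-13K\rho\,\bar e/\epsilon .$$

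**Lemma 5.5** (Self-balancing). *Condition on the history at the start of a block. With probability at least $1-T^{-2}$, the value $Y_s$ after $s$ rounds of the block satisfies $\|Y_s\|_\infty\le b$ for every $s$ with $s\,\mathbb E_\pi e\le1$.*

Let $\mathcal E$ be the event that the conclusion of Lemma 5.3 holds and that the conclusion of Lemma 5.5 holds in every block. There are at most $T$ blocks, so $\Pr(\mathcal E)\ge1-3/T$.

### 5.2. Regret analysis

For every $Q\ge0$, comparison with feasible policies gives
$$\mathbb E_x\max_a\big(f-h\langle Q,v\rangle\big)\ge\nu^* .$$
Lemma 5.4 therefore shows that each planning iterate satisfies
$$\mathbb E_{\pi_{Q_j}}f-\langle Q_j,\mathbb E_{\pi_{Q_j}}[\hat hv]\rangle\ \ge\ \nu^*-9\epsilon-13K\rho\,\mathbb E_{\pi_{Q_j}}e/\epsilon .$$
With gains in $[-\rho,\rho]$, Hedge has regret at most $\rho\sqrt{2n\log(m+1)}$ over $n$ steps. By the choice of $n$, the average of the inner products above is at least $\rho z-\epsilon$. Averaging over $j$ gives, in every round,
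$$\nu^*-\mathbb E_{\pi_t}f\le10\epsilon+\rho_t\,(13Ke_t/\epsilon-z_t).$$

On $\mathcal E$, the error terms sum to at most $G\rho_T$. Each earlier radius $1,2,\dots,\rho_T/2$ was left only after its counter reached $2G$. Hence $\sum_t\rho_tz_t\ge2G(\rho_T-1)$, and on $\mathcal E$,
$$\sum_{t=1}^T(\nu^*-\mathbb E_{\pi_t}f)+G\rho_T\le10\epsilon T+2G. \tag{3}$$
Rule (2) rejects a proposal with probability at most $2\epsilon$. The regret without the guard is therefore at most $12\epsilon T+G+3$.

### 5.3. Violation analysis

Work on $\mathcal E$. The sum in (3) is at least $-T$, so $\rho_T\le2T$. At most $2+\log_2T$ radii are used.

By Lemma 5.5, a block that ends with $\|Y\|_\infty>b$ contributes more than $1$ to $\sum_te_t$. There are at most $\Lambda$ such blocks. The total number of blocks is thus at most
$$9\log(NT)+\Lambda+2+\log_2T\le2\Lambda .$$

Throughout each block, $\|Y\|_\infty\le b+2$. For each radius, the values $z_t$ sum to at most $2G+1$. Since $c_t$ equals the increment of $Y$ plus $(1-\epsilon)\hat g$, we obtain for all $t$ and $i$
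$$\sum_{s\le t}c_{s,i}\le2\Lambda(b+2)+(2+\log_2T)(2G+1)\le C_0H/\epsilon-1\le D-1 .$$

The guard therefore never acts on $\mathcal E$, and it adds at most $3$ to the regret. A cost coordinate grows by at most $1$ per round, so the guard enforces the cap on every sample path. Substituting $\epsilon$ into $12\epsilon T+G+6$ proves Theorem 5.1. ∎

## 6. An efficient variant for group fairness

SelfBalance enumerates $\mathcal M$ and uses $\mathbb P$. For the constraint of Guo et al. (2025) with $I$ disjoint groups, both can be avoided. We take $w_t=0$ for the null action.

In this section, $\Lambda\ge\log(2IT)$ is a known error bound for an online regression oracle: its $[0,1]$-valued estimates satisfy $\sum_te_t\le\Lambda$ with probability at least $1-1/T$. Log-loss regression on Bernoulli roundings of $r_t$ and $w_t$ has error of the order of its regret plus $\log T$ (Foster et al., 2021).

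Start with $\rho=1$ and put $G=26K\Lambda/\epsilon$. Let $S_i$ be the spending on group $i$ since $\rho$ last changed. Define
$$\Psi(S)=\frac\rho\epsilon\,\min_{\zeta\in\mathbb R}\ \log\frac{\rho+\sum_i\cosh y_i}{\rho+I},\qquad y_i=\epsilon(S_i-\gamma_i\zeta).$$
At the minimizer, set $Q_i=\rho\sinh y_i/(\rho+\sum_j\cosh y_j)$.

When a context of group $i$ arrives, play (1) with the price $Q_i+\epsilon|Q_i|+\epsilon$ on every non-null action. When $\Psi\ge2\rho G$, double $\rho$ and reset $S=0$. Use the same guard as before. Each round needs one oracle update and one scalar convex minimization.

**Theorem 6.1.** *For every $D>0$ and a suitable $\epsilon$, this algorithm respects the cap $D$ for the group-fairness constraint and has*
$$\mathcal R(T)=O\big(\sqrt{KT\Lambda}+IKT\Lambda\log T/D\big).$$

The proof is in Appendix B.

## 7. Lower bounds

**Theorem 7.1.**

*(a) Let $K\ge3$, $d\ge1$, $k=d(K-1)$ and $k/256\le D\le\sqrt{kT/2^{15}}$. There is a class of $(K-1)^d$ group-fairness instances, with two groups and a common known $\mathbb P$, with the following property. Any algorithm with $\mathcal V(T)\le D$ on all of them has $\mathcal R(T)\ge kT/(2^{13}D)$ on one of them.*

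*(b) For each $n\ge1$, there is a fully known instance with unit amounts and $\|v\|_2=\sqrt{2n}$ on which respecting a cap $D\ge1$ forces*
$$\mathcal R(T)\ge\frac{T/2-D^2}{1+D\sqrt{8\log(4D)/n}} .$$

*(c) If the sign of the cost is not known in advance, there are two instances with one constraint and a null action such that $\mathcal V(T)\le\sqrt T/16$ on both forces $\mathcal R(T)\ge T/2$ on one.*

The proof is in Appendix C. In (a), take $d=\lfloor\log N/\log K\rfloor$. For smaller caps the regret is linear by monotonicity. For larger caps, the unconstrained lower bound $\Omega(\sqrt{KT\log N/\log K})$ of Agarwal et al. (2012) applies. Thus, for $N\ge K\ge3$ and $T\ge k$, the minimax regret under cap $D$ is
$$\min\big\{T,\ \sqrt{KT\log N}+KT\log N/D\big\}$$
up to factors logarithmic in $K$, $m$ and $T$.

Part (a) constrains only the expected final violation. In the worst case, enforcing the cap surely and at all times therefore costs only logarithmic factors more.

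Part (b) with $n=1$ is two-group parity with unit spending, so the loss $T/D$ arises even with nothing to learn. For general $n$, it shows that the factor $s$ from rescaling $\|v\|_2$ is needed.

Part (c) is the standard two-point argument. The null action is needed too: with a single action, unit spending and two equally likely groups, the disparity is a simple random walk.

## 8. Conclusion

For share constraints, the $\sqrt T$ violation of Slater-free learning is one end of a trade-off between regret and violation. We determined that trade-off up to logarithmic factors, down to polylogarithmic caps. For general cost directions, it remains open whether Theorem 5.1 can be achieved with a regression oracle or without knowing $\mathbb P$.

## A. Proofs of the key lemmas

### A.1. Proof of Lemma 5.3

The proposal is always played when $U_t\le1/2$. Hence, given the past and $(x_t,a'_t)$, the outcome $o_t$ has the law $\ell_*$ of the true model. Define
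$$Z_t=\sum_{M\in\mathcal M}\prod_{s<t}\sqrt{\ell_M(o_s)/\ell_*(o_s)} .$$
Then $Z_1=N$, and the true model alone gives $Z_t\ge1$.

**Total error.** For $M=(f',h')$, put $d_M=(\sqrt{f'}-\sqrt f)^2+(\sqrt{h'}-\sqrt h)^2$. At each $(x,a)$,
$$\sum_o\sqrt{\ell_M(o)\ell_*(o)}=1-\tfrac12\sum_o\big(\sqrt{\ell_M(o)}-\sqrt{\ell_*(o)}\big)^2\le1-d_M/8 .$$
By the median property, the models with $|\sqrt{f'}-\sqrt f|\ge|\sqrt{\hat f}-\sqrt f|$ at $(x,a)$ have $\bar\mu$-mass at least $1/2$. Within the block they have $\mu_t$-mass at least $1/4$. The same holds for $h$.

Since $|\hat f-f|\le2|\sqrt{\hat f}-\sqrt f|$, we get $\mathbb E_{M\sim\mu_t}d_M\ge e/16$ pointwise. Therefore
$$\mathbb E[Z_{t+1}\mid\text{past}]\le Z_t\exp(-e_t/128).$$
As $e_t$ is predictable, $\mathbb E\exp(\sum_te_t/128)\le N$. Markov's inequality gives $\Pr(\sum_te_t>\Lambda)\le1/T$.

**Number of restarts.** For a block covering rounds $\tau,\dots,\tau'-1$, let
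$$X_M=\prod_{\tau\le s<\tau'}\sqrt{\ell_M(o_s)/\ell_*(o_s)},\qquad \bar X=\mathbb E_{M\sim\bar\mu}X_M=Z_{\tau'}/Z_\tau .$$
Optional stopping for likelihood ratios gives $\mathbb E[X_M^2\mid\text{history before }\tau]\le1$.

We have $\mu_{\tau'}(M)=\bar\mu(M)X_M/\bar X$. If $\mathrm{TV}(\mu_{\tau'},\bar\mu)\ge1/4$, then $\mathbb E_{\bar\mu}|X_M/\bar X-1|\ge1/2$, and so $\mathbb E_{\bar\mu}X_M^2\ge\frac54\bar X^2$.

Let $J$ count such blocks. It follows that $(5/4)^JZ^2$ is a supermartingale along block boundaries, so $\mathbb E(5/4)^J\le N^2$. Since $(5/4)^9>\exp(2)$, we obtain $\Pr(J>9\log(NT))\le T^{-2}$. ∎

### A.2. Proof of Lemma 5.4

We first show that
$$1+\max L\le(1+\epsilon)B+11K\rho\bar e/\epsilon. \tag{4}$$
Let $a$ maximize $L$, and drop it from the notation. Put
$$\xi=(L(a)-\max\hat L)/B,\qquad \lambda=\Gamma_a/B,\qquad y=\rho e/B,\qquad \Delta=|\sqrt h-\sqrt{\hat h}| .$$
If $\xi\le\epsilon$, then (4) holds, so assume $\xi>\epsilon$. We have
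$$B(\xi+\lambda)=(f-\hat f)+\beta(\hat h-h).$$

Suppose the last term is positive. If $\beta>0$, then $h<\hat h$, and $L(a)>0$ gives $\beta h\le1$. If $\beta<0$, then $\hat h<h$ and $|\beta|\hat h\le\hat L(a)\le B$. In both cases $|\beta|\min(h,\hat h)\le B$. Because $|h-\hat h|=2\sqrt{\min(h,\hat h)}\,\Delta+\Delta^2$, we always have
$$\beta(\hat h-h)\le2\sqrt{B\rho}\,\Delta+\rho\Delta^2 .$$
By Cauchy–Schwarz and $B\rho\ge1$, it follows that $\xi+\lambda\le\sqrt{5y}+y$.

We claim that $\xi(\epsilon+\lambda)\le11y$.

- If $y\le1$, then $\xi(\epsilon+\lambda)\le(\xi+\lambda)^2\le(\sqrt5+1)^2y\le11y$.
- If $y>1$, note that $\beta\ge0$ implies $\xi\le1$, while $\beta<0$ implies $\lambda\le1$. Either way, $\xi(\epsilon+\lambda)\le2(\xi+\lambda)\le11y$.

Rule (1) gives $p(a)\ge\epsilon/(K(\epsilon+\lambda))$, including when $a=\hat a$. Hence $B\xi\le11K\rho\,p(a)e/\epsilon$, which proves (4).

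Next we bound the value of $p$. Rule (1) gives $\langle p,\Gamma\rangle\le\epsilon B$, so $1+\langle p,\hat L\rangle\ge(1-\epsilon)B$. For every action,
$$|f-\hat f|\le\epsilon+e/\epsilon,\qquad |h-\hat h|\le\epsilon\hat h+2e/\epsilon,\qquad |\beta_a|\hat h\le B+\Gamma_a .$$
The first two bounds follow from AM–GM. The third follows by considering the sign of $\beta_a$. Consequently $\langle p,|\beta||h-\hat h|\rangle\le2\epsilon B+2\rho\bar e/\epsilon$.

Both quantities in the lemma are therefore at least
$$(1-3\epsilon)B-1-\epsilon-3\rho\bar e/\epsilon .$$
Now use $1-3\epsilon\ge(1-4\epsilon)(1+\epsilon)$, inequality (4), and $3\le2K$. ∎

### A.3. Proof of Lemma 5.5

Continue the block for $T$ rounds, ignoring its stopping rules. The actual block is an initial segment of this process. Put $\kappa=\epsilon/b\le1/2$, $\bar e=\mathbb E_\pi e$ and $\Sigma=\mathbb E_\pi[hvv^\top]$. Then $0\preceq\Sigma\preceq\mathrm{Id}$ and $\|Y_s\|_2\le2T$.

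Call $Y$ *good* if $\Pr_\pi(|\langle Y,v\rangle|>b)\le T^{-2}$.

**One step.** Fix a good $Y$ with $\|Y\|_2\le 2T$ and a vector $\theta$ with $\|\theta\|_2\le1$. Write $u=\langle\theta,v\rangle$, and let $k(x,a)$ be the acceptance probability in (2). The inequalities $\exp(y)\le1+y+y^2$ for $|y|\le1$, and $w^2\le w$, give
$$\log\mathbb E[\exp\langle\theta,c\rangle\mid Y]\le\mathbb E_\pi[khu]+\theta^\top\Sigma\theta .$$
Removing the clipping changes $k$ by at most $2\kappa T$, on a set of probability at most $T^{-2}$. Thus
$$\mathbb E_\pi[khu]\le(1-\epsilon)\mathbb E_\pi[hu]-\kappa\,\theta^\top\Sigma Y+1/T .$$
With $\Delta=|\sqrt h-\sqrt{\hat h}|$, we also have
$$|u(h-\hat h)|\le2|u|\sqrt h\,\Delta+\Delta^2\le hu^2+2\Delta^2 .$$
Combining the three bounds, the next value $Y'$ satisfies
$$\mathbb E[\exp\langle\theta,Y'\rangle\mid Y]\le\exp\big(\langle\theta-\kappa\Sigma\theta,Y\rangle+2\theta^\top\Sigma\theta+2\bar e+1/T\big). \tag{5}$$

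**Induction.** Let $\mathcal G_s$ be the event that $Y_0,\dots,Y_{s-1}$ are good. Note that
$$\|\theta-\kappa\Sigma\theta\|_2^2\le\|\theta\|_2^2-\kappa\,\theta^\top\Sigma\theta .$$
Applying (5) inductively, for all $\|\theta\|_2\le1$ at once, yields
$$\mathbb E\big[\exp\langle\theta,Y_s\rangle\,\mathbb I_{\mathcal G_s}\big]\le\exp\big(2\|\theta\|_2^2/\kappa+s(2\bar e+1/T)\big).$$

**Tails.** Let $s\le T$ with $s\bar e\le1$, and fix $\omega$ with $\|\omega\|_2\le1$. Taking $\theta=\pm\epsilon\omega/4$ gives
$$\Pr\big(|\langle\omega,Y_s\rangle|>b,\ \mathcal G_s\big)\le q:=2\exp(3-\epsilon b/8).$$
Apply this with $\omega$ an independent copy of $v$ under $\pi$. By Fubini's theorem and Markov's inequality, the probability that $\mathcal G_s$ holds and $Y_s$ is not good is at most $T^2q$.

Now apply it to the $m$ coordinate vectors and sum over $s$. The total failure probability is at most $T(T^2+m)q$. This is at most $T^{-2}$, because $\epsilon b/8=7\log(2mT)$. ∎

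## B. Proof of Theorem 6.1

Take $\epsilon=\max\{C_1IK\Lambda\log T/D,\sqrt{K\Lambda/T}\}$ for a large absolute constant $C_1$. If $\epsilon>1/4$, always play $\varnothing$. Otherwise, we first analyze the algorithm without the guard.

**Drift.** We have $\Psi\ge0$ and $\Psi(0)=0$. Optimality of $\zeta$ gives $\sum_i\gamma_iQ_i=0$. The prices $\beta_i=Q_i+\epsilon|Q_i|+\epsilon$ satisfy $|\beta_i|\le2\rho$. For $w\in[0,1]$,
$$\cosh(y+\epsilon w)\le\cosh y+\epsilon w\sinh y+\epsilon^2w\cosh y,\qquad \cosh y\le1+|\sinh y| .$$
Keeping $\zeta$ fixed, we see that spending $w$ on group $i$ changes $\Psi$ by $\Delta\Psi\le\beta_iw$.

**Comparator.** A feasible policy spends $\gamma_is$ on group $i$ in expectation, for some $s\le1$. In groups with $Q_i>0$, follow it with probability $(1-\epsilon)/(1+\epsilon)$ and play $\varnothing$ otherwise. This loses at most $2\epsilon$ reward. Its expected charge $\mathbb E[\beta h]$ is at most
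$$(1-\epsilon)s\sum_i\gamma_iQ_i+\epsilon=\epsilon .$$
Hence $\mathbb E_x\max L\ge\nu^*-3\epsilon$. Lemma 5.4, with radius $2\rho_t$, gives
$$\mathbb E[\nu^*-r_t+\Delta\Psi_t\mid\text{past}]\le12\epsilon+26K\rho_te_t/\epsilon ,$$
where $\Delta\Psi_t$ is measured before any reset.

**Summation.** Let $\sigma$ be the last $t\le T$ with $\sum_{s\le t}e_s\le\Lambda$, and set $\rho_0=1$. The event $\{t\le\sigma\}$ is predictable. The doubling rule gives $\sum_{t\le\sigma}\Delta\Psi_t\ge2G(\rho_\sigma-1)$. Therefore
$$\mathbb E\sum_{t\le\sigma}(\nu^*-r_t)+G\,\mathbb E\rho_\sigma\le12\epsilon T+2G .$$
Since $\Pr(\sigma<T)\le1/T$, the regret without the guard is at most $12\epsilon T+G+1$. The same inequality gives $\mathbb E\rho_\sigma\le2T$. So $\rho_T\le2T^2$ with probability at least $1-2/T$.

**Violation.** Work on this last event. While $\Psi<2\rho G$, some $\zeta$ satisfies
$$|S_i-\gamma_i\zeta|\le2G+\epsilon^{-1}\log(2(\rho+I))=O(G)\quad\text{for all }i .$$
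Since $\sum_i\gamma_i=1$, this implies $|S_i-\gamma_i\sum_jS_j|=O(IG)$. The last round with a given radius adds at most $1$.

There are $O(\log T)$ radii, so every cumulative cost is $O(IG\log T)$. This is at most $D-1$ when $C_1$ is large. The guard therefore adds at most $2$ to the regret, and it enforces the cap surely. ∎

## C. Proof of Theorem 7.1

**(a)** Put $\Delta=k/(256D)\le1$ and $\eta=32D/(\Delta T)\le1/4$. Both groups have probability and target share $1/2$. The null action has zero reward and zero spending.

- Group 1 has one context. Every non-null action earns $1$ and spends exactly $(1+\Delta)\eta$.
- Group 2 has $d$ equally likely contexts and zero rewards. In context $j$, non-null actions spend a Bernoulli amount. Its mean is $(1+\Delta)\eta$ for one action $\sigma_j$ and $\eta$ for the others.

Then $\nu^*=1/2$. Draw $\sigma$ uniformly from $[K-1]^d$.

Fix $j$ and the other coordinates of $\sigma$. Let $P_0$ be the law of the interaction when context $j$ has no special action. We have $\mathrm{kl}(\eta,(1+\Delta)\eta)\le2\Delta^2\eta$, and context $j$ appears $T/(2d)$ times in expectation. The average of $\mathrm{KL}(P_0\|P_\sigma)$ over $\sigma_j$ is thus at most $T\Delta^2\eta/k=1/8$.

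The context $x_t$ is independent of the past. By Pinsker's inequality, the average probability of playing $\sigma_j$ given $x_t=j$ is at most $1/(K-1)+1/4\le3/4$.

Let $S_1,S_2$ be the total spending on the two groups, and average over $\sigma$. We obtain
$$\mathbb ES_2\le\tfrac T2\eta\,(1+3\Delta/4),\qquad \mathbb ES_1\le\mathbb ES_2+2D,$$
where the second inequality is the violation bound. The total reward equals $S_1/((1+\Delta)\eta)$. The average regret is therefore at least
$$\frac{T\eta\Delta/8-2D}{(1+\Delta)\eta}\ge\frac D\eta=\frac{kT}{2^{13}D}.$$

**(b)** Let $x$ be uniform on $\{\pm1\}^n$. The single non-null action has reward $1$, amount $1$ and direction $(x,-x)$. The null action has reward $0$. Then $\nu^*=1$.

Let $\chi_t$ indicate acting in round $t$, and put $Y_t=\sum_{s\le t}\chi_sx_s\in[-D,D]^n$. With $z=D\sqrt{2n\log(4D)}$, Hoeffding's inequality gives
$$\mathbb E(\langle Y_{t-1},x_t\rangle-z)^+\le nD\exp\big(-z^2/(2nD^2)\big)=n/4 .$$
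Hence
$$\mathbb E\big[\|Y_t\|_2^2-\|Y_{t-1}\|_2^2\big]=n-\mathbb E\big[(1-\chi_t)(2\langle Y_{t-1},x_t\rangle+n)\big]\ge\tfrac n2-(2z+n)\Pr(\chi_t=0).$$
Summing over $t$ gives $nD^2\ge nT/2-(2z+n)\mathcal R(T)$, which is the claim.

**(c)** The null action has zero reward and cost. The other action has reward $1$ and a cost in $\{\pm1\}$, whose mean is $0$ in the first instance and $\theta=1/(4\sqrt T)$ in the second.

The two laws of the interaction are within $\sqrt{T\theta^2/2}<1/4$ in total variation. In the second instance, $\mathcal V(T)\le\sqrt T/16$ allows at most $T/4$ expected plays of the non-null action. In the first instance it is therefore played at most $T/2$ times in expectation, although $\nu^*=1$. ∎
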